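\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ed}{\mathcal{E}_{\rm det}}
\newcommand{\Er}{\mathcal{E}_{\rm ran}}

\title{\LARGE \bf The Price of Collision Avoidance in Distributed Convex Optimization of Time-Varying Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the center of a swarm can track the minimizer of a sum of time-varying, smooth, strongly convex costs when each agent senses its own cost only where it stands. Collision avoidance keeps most agents far from the minimizer, and we prove that this rules out exact tracking. For $N$ agents of bounded speed in $\mathbb{R}^m$, the smallest worst-case error of a deterministic controller has order $N^{1/m}$, the radius of the packed swarm. Randomization removes almost all of this error: the optimal order becomes $\sqrt{\log N}$ in the plane, and is independent of $N$ for $m\ge3$. These orders are attained by a distributed algorithm in which neighbors swap places at random and measure only gradients. The matching lower bounds hold even for centralized controllers that measure derivatives of all orders. Both single-integrator and double-integrator dynamics are treated. If only the acceleration is bounded, the optimal deterministic order is $N^{1/(m+1)}$, and no deterministic controller that aligns the velocities attains it.
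\end{abstract}

\section{Introduction}

In swarm tracking, a group of agents follows a reference while staying connected and keeping a safe distance from one another \cite{saber,caoren}. Rahili, Ren and Ghapani \cite{source} replaced the given reference by the minimizer of a sum of private time-varying costs $f_i(x,t)$, to be tracked by the center of the swarm. In their algorithms, agent $i$ uses derivatives of $f_i$ at its own position. Their analysis requires $\nabla f_i(x,t)=\sigma x+g_i(t)$ with a common constant $\sigma$, an assumption that they note can be restrictive. The swarm results of \cite{rahiliren} use the same assumption.

Much wider classes of costs have since been handled in distributed time-varying optimization \cite{rahiliren,sunren,esteki,jiang}. There the agents' states approach a common point, so all local gradients are eventually evaluated at or near the optimum. Formations have been incorporated as constraints \cite{wu}, \cite[Example 2]{jiang}. This changes the objective, because each cost is then charged at its owner's place in the formation.

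The problem of \cite{source} contains a difficulty that these formulations do not. The optimum $x^*(t)$ is determined by the gradients of all $N$ costs at one point, and only one agent can be there at a time. For the costs of \cite{source} this is harmless, since the average of the gradients at the agents' positions equals the average gradient at their center. For general costs the identity fails. When gradients are measured in real time, as in distributed feedback optimization \cite{liu}, collision avoidance therefore restricts what the team can know. To our knowledge, the resulting limit on tracking accuracy has not been determined before.

In this paper, we find its exact order in $N$. The smallest achievable worst-case ultimate error is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $m=2$ & $m\ge3$\\ \hline
Deterministic, bounded speed & $N^{1/2}$ & $N^{1/m}$\\
Randomized, bounded speed & $\sqrt{\log N}$ & $1$\\
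Deterministic, bounded acceleration only & $N^{1/3}$ & $N^{1/(m+1)}$
\end{tabular}
\end{center}
The lower bounds hold for every condition number greater than one, whereas the class of \cite{source} has condition number exactly one. The second row is the main result. In three dimensions, an arbitrarily large swarm can hold its center within a fixed number of safety distances of the optimum, in root mean square, although at any time almost all of its members are far from that point.

Several ingredients come from earlier work. The distinction between two and three dimensions also appears in estimation from noisy relative measurements \cite{barooah} and in the coherence of noisy formations \cite{bamieh}. In our problem the measurements are exact, and the randomness is introduced by the controller. Our estimator combines the random-path flow used to prove P\'olya's theorem \cite{lyons} with randomized differences in the spirit of \cite{spall,flaxman}. The lower bounds use hidden perturbations \cite{nemirovski} and averaging over random instances \cite{yao}. The rate at which robots can pass through a common region is studied in \cite{passos}, without an optimization objective of the present kind.

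Section \ref{sec:prelim} fixes the notation and proves three lemmas. Sections \ref{sec:single} and \ref{sec:double} treat single and double integrators. Section \ref{sec:disc} gives an example and discusses the scope of the results.

\section{Notations and Preliminaries}\label{sec:prelim}

Throughout, $m\ge2$, $N\ge2$ and $\mathcal I=\{1,\dots,N\}$. The Euclidean norm is $\norm{\cdot}$, the standard basis is $\e_1,\dots,\e_m$, and $x^{(l)}$ is the $l$th coordinate of $x$. Agent $i$ is at $x_i(t)\in\mathbb R^m$, and the center is $\bar x=\frac1N\sum_i x_i$. Two agents are neighbors in the graph $\mathcal G(t)$ if $\norm{x_i-x_j}<R$. The safety distance is $d>0$, and $h=3d$.

\begin{assumption}\label{as:cost}
Constants $0<\mu<L$ and $w>0$ are given. The profile $f=(f_1,\dots,f_N)$ belongs to the class $\mathcal F$ of profiles of $C^2$ functions on $\mathbb R^m\times[0,\infty)$ with
\[
\mu I_m\le\nabla^2f_i(x,t)\le LI_m,\qquad \norm{\partial_t\nabla f_i(x,t)}\le\mu w .
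\]
\end{assumption}

Write $\kappa=L/\mu$, $g_i=\nabla f_i$ and $G=\frac1N\sum_i g_i$. The minimizer $x^*(t)$ of $\sum_if_i(\cdot,t)$ is the unique zero of $G(\cdot,t)$. Strong convexity gives
\begin{equation}\label{eq:basic}
\norm{x-x^*(t)}\le\norm{G(x,t)}/\mu,\qquad \norm{x^*(t)-x^*(t')}\le w|t-t'| .
\end{equation}
No bound on the differences $g_i-g_j$ is assumed.

\begin{assumption}\label{as:init}
$R\ge10d$, the graph $\mathcal G(0)$ is connected, and the initial distances between agents exceed $2d$.
\end{assumption}

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $m,\mu,L,w,d$ and the speed and acceleration limits, and never on $N$, $f$ or the initial positions. We write $A\asymp B$ for $cB\le A\le CB$, and set
\[
\Lambda_N=\sqrt{\log N}\quad(m=2),\qquad \Lambda_N=1\quad(m\ge3).
\]

\begin{lemma}\label{lem:deploy}
Let $P$ be a set of $N$ points with mutual distances greater than $2d$ and a connected neighbor graph. Under Assumption \ref{as:init}, the agents can be moved to a translate of $P$, one at a time along piecewise smooth paths, while the graph stays connected and all distances stay at least $d$.
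\end{lemma}

\begin{proof}
Root a spanning tree of the initial positions at a point $p$ with largest first coordinate. Root a spanning tree of $P$ at a point with smallest first coordinate, and translate $P$ so that its root is $p+h\e_1$. Joining the roots gives a tree on $2N$ points with mutual distances greater than $2d$ and edges shorter than $R$.

Vacate the first tree leaf by leaf, with $p$ last, and fill the second in breadth-first order. The stationary agents always form a connected graph. The moving agent follows the tree, using only edges with an occupied endpoint, so it always has a stationary neighbor. The closed balls of radius $d$ around the stationary agents are disjoint and contain neither end of its path. Replace each part of the path inside such a ball by an arc on the boundary, which is possible since $m\ge2$.
\end{proof}

Let $S$ consist of the $N$ points of $\mathbb Z^m$ closest to the origin, with ties broken so that opposite points are taken consecutively. Its radius $\varrho=\max_{s\in S}\norm s$ satisfies $\varrho^m\le CN$, and $\norm{\sum_{s\in S}s}\le\varrho$. Two sites are \emph{adjacent} if their distance is one. Put $\omega_s=(1+\norm s)^{1-m}$. Summing over cubic shells gives
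\begin{equation}\label{eq:energy}
\sum_{s\in S}\omega_s^2\le C\sum_{0\le l\le\varrho}(1+l)^{1-m}\le C\Lambda_N^2 .
\end{equation}

For $u\in S$, let $\gamma_u$ be the lattice path from $0$ to $u$ obtained by rounding the coordinates of $\lambda u$ toward zero as $\lambda$ increases from $0$ to $1$. Simultaneous jumps are made one at a time. Every vertex of $\gamma_u$ is within $\sqrt m$ of the segment $[0,u]$. Every vertex other than $u$ has smaller norm than $u$ and so lies in $S$. In particular, $S$ is connected. Define
\[
\theta(s,s')=\frac1N\#\{u\in S:\gamma_u\text{ steps from $s$ to $s'$}\},\qquad \theta(s)=\sum_{s'}\theta(s,s').
\]

\begin{lemma}\label{lem:flow}
We have $\theta(s)\le C\omega_s$, and every function $\varphi$ on $S$ satisfies
\begin{equation}\label{eq:flow}
\sum_{s,s'}\theta(s,s')\big(\varphi(s')-\varphi(s)\big)=\frac1N\sum_{u\in S}\varphi(u)-\varphi(0).
\end{equation}
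\end{lemma}

\begin{proof}
The identity follows by telescoping along each path. Since $\theta(s)\le1$, it suffices to prove the bound for $\norm s\ge2\sqrt m$. If $s\in\gamma_u$, then $\norm{s-\lambda u}\le\sqrt m$ for some $\lambda\ge\norm s/(2\varrho)$. Hence $u$ lies in a cylinder around the line $\mathbb Rs$, of length $2\varrho$ and radius $2\sqrt m\,\varrho/\norm s\ge1$. This cylinder contains at most $C\varrho^m\norm s^{1-m}\le CN\omega_s$ lattice points.
\end{proof}

The next lemma is an instance of the method of bounded differences \cite{mcdiarmid}. We use Azuma's inequality: a real martingale whose increments are bounded in absolute value by $c_1,\dots,c_n$ ends more than $x$ from its starting value with probability at most $2\exp(-x^2/(2\sum_lc_l^2))$.

\begin{lemma}\label{lem:conc}
Let $\Pi:S\to\mathcal I$ be a uniformly random bijection, and let $\zeta_s$, $s\in S$, be independent of each other and of $\Pi$. Suppose that $A_s\in\mathbb R^m$ is a function of $\Pi(s)$ and of the $\zeta_u$ with $\norm{u-s}\le1$, and that $\norm{A_s}\le C\omega_s$. Then $A=\sum_sA_s$ satisfies
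\[
\mathbb P(\norm{A-\E A}>x)\le2m\exp(-cx^2/\Lambda_N^2),\qquad x>0.
\]
\end{lemma}

\begin{proof}
Reveal the $\zeta_s$ one by one, then the $\Pi(s)$ in order of increasing $\norm s$, and consider the conditional expectations of $A$. Changing $\zeta_s$ affects at most $2m+1$ terms and changes $A$ by at most $C\omega_s$. For two possible values of $\Pi(s)$, the completions of $\Pi$ are matched bijectively by transposing those values. This affects only $A_s$ and one later term $A_u$, for which $\omega_u\le\omega_s$. Thus both martingale increments associated with $s$ are bounded by $C\omega_s$. Apply Azuma's inequality to each coordinate and use \eqref{eq:energy}.
\end{proof}

\section{Optimal Swarm Tracking for Single-Integrator Dynamics}\label{sec:single}

Consider agents with the dynamics
\begin{equation}\label{eq:single}
\dot x_i=u_i,\qquad\norm{u_i}\le V,
\end{equation}
where $w<V<\infty$. If $V<w$, the optimum of the costs $\frac\mu2\norm{x-wt\e_1}^2$ outruns the swarm.

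\begin{definition}\label{def:ctrl}
A \emph{deterministic controller} assigns to each $f\in\mathcal F$ a trajectory $X^f=(x_1^f,\dots,x_N^f)$ from the given initial state, with the following properties.
\begin{itemize}
\item[1)] At all times $\mathcal G(t)$ is connected and $\|x_i^f-x_j^f\|\ge d$ for $i\ne j$.
\item[2)] If, for every $i$ and every $t'\le t$, the functions $\tilde f_i$ and $f_i$ coincide in a neighborhood of $(x_i^f(t'),t')$, then $X^{\tilde f}=X^f$ on $[0,t]$.
\end{itemize}
A \emph{randomized controller} is a deterministic controller selected by a random seed whose law does not depend on $f$. The \emph{error} of a controller is
\[
\sup_{f\in\mathcal F}\ \limsup_{t\to\infty}\ \big(\E\norm{\bar x(t)-x^*(t)}^2\big)^{1/2}.
\]
Its infimum over deterministic controllers is $\Ed$, and its infimum over randomized controllers is $\Er$.
\end{definition}

Property 2) says that $f_i$ is sensed only where agent $i$ is. It allows the gradient, the Hessian and the time derivatives used in \cite{source}, and all higher derivatives. It also allows unlimited memory and a central processor that sees every measurement. The algorithms below need less. The agents know $N$ and the constants of the problem, and share a clock and a coordinate frame. They measure their own positions and gradients, and exchange finitely many messages per period with neighbors, without delay.

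\subsection{The algorithm and the main result}

Fix $\eta,\alpha>0$ with $(1+5\eta)w\le(1-2\alpha)V$. By Lemma \ref{lem:deploy}, the agents first move to a formation $z_0+hS$, which they reach at some time $t_0$. Given a period $T$, put
\[
t_k=t_0+kT,\qquad\delta=wT,\qquad D=(1+4\eta)\delta,\qquad\mathcal Z=z_0+\frac{\eta\delta}{\kappa\sqrt m}\,\mathbb Z^m .
\]
At time $t_k$ the swarm occupies $z_k+hS$. In a \emph{sensing stage} of duration at most $\alpha T$, it computes an estimate $\hat g_k$ of $G(z_k,t_k)$. It then translates rigidly to
\begin{equation}\label{eq:update}
z_{k+1}=\Big[z_k-\lambda_k\frac{\hat g_k}{L}\Big]_{\mathcal Z},\qquad\lambda_k=\min\Big\{1,\frac{LD}{\norm{\hat g_k}}\Big\},
\end{equation}
where $[\cdot]_{\mathcal Z}$ is a nearest point of $\mathcal Z$, and $\lambda_k=1$ if $\hat g_k=0$. The rounding error is at most $\eta\delta/\kappa$. The step therefore has length at most $(1+5\eta)\delta$ and takes time at most $(1-2\alpha)T$.

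Let $\Pi_k(s)$ be the agent at site $s$ at time $t_k$, and let $y_s=g_{\Pi_k(s)}(z_k+hs,t_k)$ be its measurement. The deterministic estimate is the average
\begin{equation}\label{eq:plain}
\hat g_k=\frac1N\sum_{s\in S}y_s .
\end{equation}

The randomized estimate uses one round of swaps. The agent at each site $s$ draws $\zeta_s$ uniformly from $\{\pm\e_1,\dots,\pm\e_m\}$, independently of all other draws. The agents at adjacent sites $s,s'$ swap places if $\zeta_s=s'-s=-\zeta_{s'}$. All other agents stay. A swapping pair follows the paths
\begin{equation}\label{eq:swap}
z_k+h\,\frac{s+s'}2\pm\Big(\frac h2(s-s')\cos\phi+\frac d2\,\mathbf n\sin\phi\Big),\qquad0\le\phi\le\pi,
\end{equation}
where $\mathbf n$ is an agreed unit vector orthogonal to $s-s'$. The swaps are completed within time $T_0=2h/V$ and are not undone. At $t_k'=t_k+T_0$, the agent that started at $s$ measures its gradient again and obtains $y_s'$. Let $q=(2m)^{-2}$, let $\deg s$ be the number of sites of $S$ adjacent to $s$, and set
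\begin{equation}\label{eq:est}
\hat g_k=\sum_{s\in S}\Big(\frac{y_s}N-\beta_s\,(y_s'-y_s)\Big),\qquad
\beta_s=\begin{cases}\theta(s,s')/q,&\text{if the agent moved to }s',\\[1mm]
-\theta(s)/(1-q\deg s),&\text{if it stayed.}\end{cases}
\end{equation}
Each summand is known to one agent. The sum is collected and returned along a spanning tree of $S$ with $2(N-1)$ messages.

\begin{theorem}\label{thm:single}
Suppose that Assumptions \ref{as:cost} and \ref{as:init} hold. For system \eqref{eq:single} and all $N\ge2$,
\[
\Ed\asymp N^{1/m},\qquad\qquad
\Er\asymp\begin{cases}\sqrt{\log N},&m=2,\\1,&m\ge3.\end{cases}
\]
The first order is attained by \eqref{eq:update}, \eqref{eq:plain} with a suitable $T\asymp N^{1/m}$. The second is attained by \eqref{eq:update}, \eqref{eq:est} with a suitable $T\asymp\Lambda_N$. The randomized algorithm maintains connectivity and avoids collisions for every outcome of the draws, and for every $f\in\mathcal F$ it satisfies
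\[
\limsup_{t\to\infty}\E\exp\big(c\norm{\bar x(t)-x^*(t)}/\Lambda_N\big)\le C .
\]
\end{theorem}

\subsection{Proof of the upper bounds}

The point $z_k$ depends on earlier draws and is therefore correlated with the arrangement $\Pi_k$. The rounding in \eqref{eq:update} is there to handle this. It allows us to analyze the estimate only at deterministic points.

\begin{lemma}\label{lem:track}
Suppose that $\hat g_k=G(z_k,t_k)+b_k(z_k)$, where the random vectors $b_k(z)$ satisfy
\begin{equation}\label{eq:moment}
\E\exp\big(\norm{b_k(z)}/(\mu\delta)\big)\le C\qquad\text{for all }z\in\mathcal Z\text{ and all }k\ge k_0,
\end{equation}
for some fixed $k_0$. Suppose also that $\norm{\bar x(t)-z_k}\le C\delta$ on $[t_k,t_{k+1}]$. Then \eqref{eq:update} gives
\[
\limsup_{t\to\infty}\E\exp\big(c\norm{\bar x(t)-x^*(t)}/\delta\big)\le C .
\]
No independence is required.
\end{lemma}

\begin{proof}
Write $G_k=G(z_k,t_k)$, $b=b_k(z_k)$ and $\Gamma_k=\norm{G_k}/\mu$. Integrating the Hessian along the step gives a symmetric matrix $H$ with $\mu I_m\le H\le LI_m$ such that
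\[
G(z_k-\lambda_k\hat g_k/L,t_k)=(I_m-\lambda_kH/L)G_k-\lambda_kHb/L .
\]
The norm of this vector is at most $(1-\lambda_k/\kappa)\norm{G_k}+\lambda_k\norm b$. Rounding changes $G$ by at most $\mu\eta\delta$, and the passage of one period changes it by at most $\mu\delta$. Hence
\begin{equation}\label{eq:drift}
\Gamma_{k+1}\le\Gamma_k-\frac{\lambda_k}L\big(\norm{G_k}-\kappa\norm b\big)+(1+\eta)\delta .
\end{equation}
The bound on the step length also gives $\Gamma_{k+1}\le\Gamma_k+C\delta$ in all cases.

Fix $\nu>0$ such that $(1+4\eta)(1-2\kappa\nu)/(1+2\nu)\ge1+2\eta$, and define
\[
B_k=\frac1\mu\sup_{z\in\mathcal Z}\max\big\{0,\ \norm{b_k(z)}-\nu\norm{G(z,t_k)}\big\}.
\]
The mesh of $\mathcal Z$ is proportional to $\delta$. By \eqref{eq:basic} and \eqref{eq:moment}, for $k\ge k_0$,
\[
\E e^{B_k/\delta}\le1+C\sum_{z\in\mathcal Z}e^{-\nu\norm{z-x^*(t_k)}/\delta}\le C .
\]
If $\Gamma_k\ge\max\{B_k/\nu,\kappa D\}$, then $\norm b\le2\nu\norm{G_k}$ and $\lambda_k\norm{G_k}/L\ge D/(1+2\nu)$. In that case \eqref{eq:drift} gives $\Gamma_{k+1}\le\Gamma_k-\eta\delta$. Otherwise $\Gamma_{k+1}\le B_k/\nu+C\delta$. The Lyapunov function $W_k=\exp(\nu\Gamma_k/\delta)$ therefore satisfies
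\[
W_{k+1}\le e^{-\nu\eta}W_k+Ce^{B_k/\delta}.
\]
Since $W_{k_0}$ is bounded, $\limsup_k\E W_k\le C$. Finally, \eqref{eq:basic} gives $\norm{\bar x(t)-x^*(t)}\le\Gamma_k+C\delta$ on $[t_k,t_{k+1}]$.
\end{proof}

\emph{Collision avoidance and connectivity.} Rigid translations preserve both, so only the swaps need checking. The two agents in \eqref{eq:swap} stay at least $d$ apart, and each stays within $d/2$ of the lattice edge that joins their sites. Disjoint edges and vertices of $h\mathbb Z^m$ are at distance at least $h$. All other distances are therefore at least $h-d=2d$. Every agent stays within $h$ of its starting site, so agents that started at adjacent sites stay within $3h<R$. Swaps do not move the center, and the center of $hS$ has norm at most $C$. The hypothesis on $\bar x$ in Lemma \ref{lem:track} thus holds whenever $\delta\ge c$.

\emph{The deterministic estimate.} The error of \eqref{eq:plain} is at most $Lh\varrho\le CN^{1/m}$. Lemma \ref{lem:track} with $T\asymp N^{1/m}$ gives $\Ed\le CN^{1/m}$.

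\emph{The randomized estimate.} Take $T\asymp\Lambda_N$ with $\alpha T\ge T_0$. For a fixed $z\in\mathcal Z$, let $\hat g_k(z)$ be the value of \eqref{eq:est} with $z$ in place of $z_k$, using the same $\Pi_k$ and the same draws. Put $b_k(z)=\hat g_k(z)-G(z,t_k)$.

Suppose first that $\Pi_k$ is uniform. The agent $i=\Pi_k(s)$ moves to each adjacent site with probability $q$, and stays with probability $1-q\deg s\ge3/4$. Hence $\E[\beta_s\mid\Pi_k]=0$ and
\[
\E[\beta_s(y_s'-y_s)\mid\Pi_k]=\sum_{s'}\theta(s,s')\big(g_i(z+hs',t_k')-g_i(z+hs,t_k')\big).
\]
Both gradients on the right are evaluated at the same time, although the agent visits only one of the two points at that time. Averaging over $\Pi_k$ replaces $g_i$ by $G$. By \eqref{eq:flow},
\[
\E\hat g_k(z)=G(z,t_k')+\frac1N\sum_{s}\big(G(z+hs,t_k)-G(z+hs,t_k')\big),
\]
so $\norm{\E b_k(z)}\le2\mu wT_0$. Since $\Pi_k$ is a bijection, we can write $b_k(z)=\sum_sA_s$ with
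\[
A_s=\frac1N\big(g_{\Pi_k(s)}(z+hs,t_k)-g_{\Pi_k(s)}(z,t_k)\big)-\beta_s(y_s'-y_s).
\]
The first term has norm at most $Lh\norm s/N\le C\omega_s$, because $(1+\norm s)^m\le CN$. In the second term, $\norm{y_s'-y_s}\le Lh+\mu wT_0$, and $|\beta_s|\le C\omega_s$ by Lemma \ref{lem:flow}. Lemma \ref{lem:conc} now gives \eqref{eq:moment}, since $\delta\asymp\Lambda_N$.

It remains to remove the assumption of uniformity. The swaps do not depend on the measurements, so $\Pi_k$ is a random walk on the permutations of $S$. The identity step has positive probability, since all agents may draw $\e_1$. So does the single transposition of adjacent sites $s$ and $s+\e_l$, since the agent at $s+\e_l$ may draw $-\e_l$ while all others draw $\e_l$. These transpositions generate all permutations because $S$ is connected. The walk is thus irreducible and aperiodic, and its law converges to the uniform law. From some $k_0$ on, its law is at most twice the uniform law, and \eqref{eq:moment} holds with twice the constant. Lemma \ref{lem:track} proves the exponential bound and $\Er\le C\Lambda_N$. \hfill$\square$

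\subsection{Proof of the lower bounds}

For $r>0$ and a time $\tau>r/w$, define the closed set
\[
K(r,\tau)=\{(x,t):\norm x^2+w^2(t-\tau)^2\le r^2\}.
\]
Agent $i$ \emph{visits} this set if $(x_i(t),t)\in K(r,\tau)$ for some $t$. At time $\tau$ every visitor is within $(1+V/w)r$ of the origin. The open balls of radius $d/2$ around the agents are disjoint, so the number of visitors is at most
\begin{equation}\label{eq:count}
n(r)=\big\lfloor\big(1+2(1+V/w)r/d\big)^m\big\rfloor .
\end{equation}

Fix a smooth function $\psi$ on $\mathbb R^{m+1}$ that vanishes outside the unit ball and equals the first coordinate on the ball of radius $1/2$. Put $\psi_{r,\tau}(x,t)=r^2\psi(x/r,w(t-\tau)/r)$. This function vanishes outside $K(r,\tau)$ and equals $rx^{(1)}$ on $K(r/2,\tau)$. Its second derivatives are bounded independently of $r$, and vanish outside the open shell between these two sets. With $\sigma=(\mu+L)/2$, consider locally finite sums
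\begin{equation}\label{eq:hard}
f_i(x,t)=\frac\sigma2\norm x^2-\sigma\varepsilon\sum_{(r,\tau)}\xi_{i,r,\tau}\,\psi_{r,\tau}(x,t),\qquad|\xi_{i,r,\tau}|\le1 .
\end{equation}
For a small constant $\varepsilon\in(0,1/2]$, every such profile with disjoint shells belongs to $\mathcal F$.

Suppose that the only terms present at time $\tau$ are centered at $\tau$, with radii $r_1<\dots<r_J$ and coefficients $\xi_{ij}$. Put
\[
\bar\xi_j=\frac1N\sum_i\xi_{ij},\qquad Y=\varepsilon\sum_{j=1}^Jr_j\bar\xi_j .
\]
Then $G(x,\tau)=\sigma(x-Y\e_1)$ for $\norm x\le r_1/2$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:opt}
x^*(\tau)=Y\e_1\ \text{ if }|Y|\le r_1/2,\qquad\text{and}\qquad\norm{x^*(\tau)}\le\kappa|Y|\ \text{ always}.
\end{equation}
For $J=1$ the condition $|Y|\le r_1/2$ is automatic.

\begin{lemma}\label{lem:hide}
Let $X^0$ be the trajectory of a deterministic controller for the costs $f_i^0=\frac\sigma2\norm x^2$. Suppose that there are arbitrarily large $\tau$ for which at most $3N/4$ agents visit $K(r,\tau)$ along $X^0$. Then the error of the controller is at least $\varepsilon r/4$.
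\end{lemma}

\begin{proof}
Choose such times $\tau_1<\tau_2<\cdots$ with gaps greater than $2r/w$. Define $f^\pm$ by \eqref{eq:hard}, where the coefficient of $\psi_{r,\tau_k}$ is $0$ for the visitors of $K(r,\tau_k)$ and $\pm1$ for all other agents. Each $f_i^\pm$ equals $f_i^0$ near every point $(x_i^0(t),t)$. By property 2), both profiles produce the trajectory $X^0$. By \eqref{eq:opt}, their minimizers at $\tau_k$ are at least $\varepsilon r/2$ apart. For one of the two profiles, the tracking error is therefore at least $\varepsilon r/4$ at infinitely many $\tau_k$.
\end{proof}

For large $N$, take $r=cN^{1/m}$ with $n(r)\le3N/4$. This proves $\Ed\ge cN^{1/m}$ for large $N$.

A randomized controller can sample a few agents and infer the behavior of the rest. To defeat it, we place at each scale a common bias that is too small for the visitors at that scale to detect.

\begin{lemma}\label{lem:bayes}
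Fix $\tau$ and radii with $r_{j+1}\ge2r_j$ and $n_j:=n(r_j)\le N/2$. Fix any terms of \eqref{eq:hard} with disjoint shells that are supported before time $\tau-r_J/w$. Let $\chi_1,\dots,\chi_J$ be independent uniform signs. Given these, let the $\xi_{ij}\in\{\pm1\}$ be independent with means $p_j\chi_j$, where $p_j=1/(2\sqrt{n_j})$. Then every deterministic controller satisfies
\[
\E\norm{\bar x(\tau)-Y\e_1}^2\ge\frac{\varepsilon^2}{32}\sum_{j=1}^J\frac{r_j^2}{n_j}.
\]
\end{lemma}

\begin{proof}
Let $Q(\xi)$ be the set of pairs $(i,j)$ such that agent $i$ visits $K(r_j,\tau)$ by time $\tau$. Let $Q_j=\{i:(i,j)\in Q\}$, so that $|Q_j|\le n_j$. If $\tilde\xi$ agrees with $\xi$ on $Q(\xi)$, then property 2) gives the same trajectory up to $\tau$, and hence $Q(\tilde\xi)=Q(\xi)$. This has three consequences.
\begin{itemize}
\item[(a)] The record $\mathcal R=(Q,\xi|_Q)$ determines $\bar x(\tau)$.
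\item[(b)] For each attained value $(Q^0,\xi^0)$, the event $\{\mathcal R=(Q^0,\xi^0)\}$ equals $\{\xi|_{Q^0}=\xi^0\}$.
\item[(c)] Whether $(i,j)\in Q$ does not depend on the coordinate $\xi_{ij}$. Indeed, if $(i,j)\notin Q$ for one value of this coordinate, then flipping it leaves $Q$ unchanged.
\end{itemize}
By (b), the $J$ families $(\chi_j,\xi_{1j},\dots,\xi_{Nj})$ remain independent given $\mathcal R$. Moreover, Bayes' rule gives
\[
M_j:=\E[\chi_j\mid\mathcal R]=\tanh(U_j\operatorname{artanh}p_j),\qquad U_j=\sum_{i\in Q_j}\xi_{ij}.
\]
By (c) and conditional independence, $\E[\chi_jU_j]=p_j\E|Q_j|\le p_jn_j$. Since $\tanh^2x\le x\tanh x$ and $\operatorname{artanh}p_j\le2p_j$,
\[
\E M_j^2\le2p_j\,\E[M_jU_j]=2p_j\,\E[\chi_jU_j]\le2p_j^2n_j=\tfrac12 .
\]
Again by (b), $\E[\bar\xi_j\mid\mathcal R,\chi_j]=U_j/N+(1-|Q_j|/N)p_j\chi_j$. Therefore
\[
\E\operatorname{Var}(\bar\xi_j\mid\mathcal R)\ge\frac{p_j^2}4\,\E(1-M_j^2)\ge\frac1{32n_j}.
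\]
By (a), the mean squared error is at least $\E\operatorname{Var}(Y\mid\mathcal R)=\varepsilon^2\sum_jr_j^2\,\E\operatorname{Var}(\bar\xi_j\mid\mathcal R)$.
\end{proof}

For any $m\ge2$ and $N\ge2$, take $J=1$ and a constant $r_1$ so small that $n(r_1)=1$. Lemma \ref{lem:bayes} and \eqref{eq:opt} give
\begin{equation}\label{eq:one}
\E\norm{\bar x(\tau)-x^*(\tau)}^2\ge c .
\end{equation}

For $m=2$ and large $N$, take $J=\lfloor\frac18\log_2N\rfloor$ and $r_j=2^{J+j}d$. Then $n_j\asymp r_j^2$ and $n_J\le C\sqrt N\le N/2$, so Lemma \ref{lem:bayes} gives the lower bound $cJ$. We must still compare $Y\e_1$ with $x^*(\tau)$. Conditioning on $\chi_j$ shows that $(\E\bar\xi_j^4)^{1/4}\le p_j+CN^{-1/2}\le C/r_j$, and hence $(\E Y^4)^{1/4}\le CJ$. By \eqref{eq:opt}, $\norm{x^*(\tau)-Y\e_1}\le2(1+\kappa)Y^2/r_1$. The root mean square of this difference is at most $CJ^22^{-J}$, which tends to zero. For large $N$ we conclude that
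\begin{equation}\label{eq:two}
\E\norm{\bar x(\tau)-x^*(\tau)}^2\ge c\log N .
\end{equation}

Now fix a randomized controller and put $\tau_k=3kr_J/w$. Suppose that the coefficients at $\tau_1,\dots,\tau_{k-1}$ have been chosen. The bound \eqref{eq:one}, or \eqref{eq:two}, holds at $\tau_k$ for every seed. After averaging over the seed, some deterministic choice of the coefficients at $\tau_k$ satisfies the same bound, with the expectation taken over the seed only. Fix that choice and continue. By property 2), later terms do not affect the trajectory up to $\tau_k$. We obtain one profile in $\mathcal F$ for which the bound holds at every $\tau_k$.

Thus $\Er\ge c$ for all $N\ge2$, and $\Er\ge c\sqrt{\log N}$ for $m=2$ and large $N$. The bound $\Ed\ge\Er\ge c$ covers the finitely many remaining values of $N$. This completes the proof of Theorem \ref{thm:single}. \hfill$\square$

\begin{remark}
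Theorem \ref{thm:single} excludes exact tracking for every $L>\mu$, already with two agents. At $L=\mu$ the gradients have the form assumed in \cite{source}, and the obstruction disappears because $\frac1N\sum_ig_i(x_i,t)=G(\bar x,t)$. Rescaling space and time shows that the constants in the bounds on $\Ed$ and $\Er$ can be taken proportional to $d$. The lower bounds do not use connectivity.
\end{remark}

\begin{remark}
More smoothness does not change the orders. The profiles used in the lower bounds are $C^\infty$, and their derivatives of each order above two are bounded by a constant times $\varepsilon$, uniformly in $N$. Imposing positive bounds on finitely many of these derivatives only reduces $\varepsilon$.
\end{remark}

\section{Optimal Swarm Tracking for Double-Integrator Dynamics}\label{sec:double}

In this section the agents start at rest and satisfy
\begin{equation}\label{eq:double}
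\dot x_i=v_i,\qquad\dot v_i=u_i,\qquad\norm{u_i}\le a,\qquad\norm{v_i}\le V,
\end{equation}
where $a>0$ and $w<V\le\infty$. Definition \ref{def:ctrl} applies with these dynamics.

\begin{theorem}\label{thm:double}
Suppose that Assumptions \ref{as:cost} and \ref{as:init} hold and $V<\infty$. Then all conclusions of Theorem \ref{thm:single} hold for system \eqref{eq:double}, with a suitable constant $T_0$.
\end{theorem}

\begin{proof}
The lower bounds used the dynamics only through the speed limit. For the upper bounds, perform every motion from rest to rest. The paths of Lemma \ref{lem:deploy} are followed slowly, with a stop at each corner. A swap \eqref{eq:swap} takes a constant time $T_0$. A translation of length $\ell$ takes time at most $\ell/V+V/a$. Choose the constant in $T$ so that $\alpha T\ge\max\{T_0,V/a\}$. The sensing stage and the translation then fit into one period, and the rest of the proof is unchanged.
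\end{proof}

Without a speed limit, a long formation can sweep all its members past the center. Let $\ell=\lceil N^{1/(m+1)}\rceil$, and let $S^+$ consist of the first $\lfloor N/2\rfloor$ points, in lexicographic order, of
\[
\{0,\dots,\ell^2-1\}\times\{1,\dots,\ell\}\times\{0,\dots,\ell-1\}^{m-2}.
\]
Let $j_*<\ell^2$ be the largest first coordinate in $S^+$. Replace the formation $hS$ by the two slabs $\pm hS^+$, with one more agent at the origin if $N$ is odd. During the sensing stage, the agents of the slabs follow
\begin{equation}\label{eq:slab}
z_k\pm h\big(s-\rho(t)\e_1\big),\qquad s\in S^+,
\end{equation}
where $\rho$ moves from $0$ to $j_*$ and back, each way from rest to rest in minimum time. Each of these agents measures its gradient when $\rho$ first equals $s^{(1)}$. The extra agent stays at $z_k$ and measures at $t_k$. The estimate $\hat g_k$ is the average of the $N$ measurements.

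We say that a controller \emph{aligns the velocities} if $\max_{i,j}\norm{v_i-v_j}\to0$ for every $f\in\mathcal F$. This is the flocking behavior sought in \cite{saber,source}.

\begin{theorem}\label{thm:accel}
Suppose that Assumptions \ref{as:cost} and \ref{as:init} hold and $V=\infty$. For system \eqref{eq:double} and all sufficiently large $N$,
\[
\Ed\asymp N^{1/(m+1)},
\]
and this order is attained by \eqref{eq:update} with the sensing stage \eqref{eq:slab}. Among deterministic controllers that align the velocities, the optimal error has the larger order $N^{1/m}$.
\end{theorem}

\begin{proof}
We begin with the upper bound. The slabs move rigidly and stay on opposite sides of a hyperplane through $z_k$, at distance at least $h$ from it. Hence there are no collisions, and by symmetry the center stays at $z_k$. The set $S^+$ is connected and contains $(j,1,0,\dots,0)$ for $0\le j\le j_*$. Each slab therefore always has an agent within $\sqrt5\,h/2$ of $z_k$. Since $\sqrt5\,h<R$, the swarm stays connected.

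The sensing stage lasts at most $4\ell\sqrt{h/a}$, and every measurement is taken within $h\ell\sqrt m$ of $z_k$. Thus
\[
\norm{\hat g_k-G(z_k,t_k)}\le Lh\ell\sqrt m+4\mu w\ell\sqrt{h/a}\le C\ell .
\]
Choose $\eta$ and $\alpha$, and perform the translations, as in Theorem \ref{thm:double} with the auxiliary speed limit $2w$. Take $T$ to be a sufficiently large constant times $\ell$. Lemma \ref{lem:track} gives $\Ed\le C\ell$.

For the lower bound we use Lemma \ref{lem:hide}, whose proof does not involve the dynamics. Put $\Delta=r/w$, and consider an agent that visits both $K(r,\tau)$ and $K(r,\tau+4\Delta)$ along $X^0$. The visits are at least $2\Delta$ apart in time and at most $2r$ apart in space. The agent's mean velocity between them therefore has norm at most $w$. By the acceleration bound, its speed throughout $[\tau-\Delta,\tau+5\Delta]$ is at most $V_r=w+6a\Delta$.

Divide $[\tau-\Delta,\tau+\Delta]$ into $\lceil2V_r/w\rceil$ intervals of length at most $r/V_r$. At the start of one of them, the agent is within $2r$ of the origin. The number of agents that visit both sets is consequently at most
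\[
\lceil2V_r/w\rceil(1+4r/d)^m\le C(1+r)^{m+1}.
\]
This is at most $N/2$ for $r=cN^{1/(m+1)}$ and large $N$. One of the two sets then has at most $3N/4$ visitors. Since $\tau$ can be arbitrarily large, Lemma \ref{lem:hide} gives $\Ed\ge cN^{1/(m+1)}$.

Finally, suppose that the controller aligns the velocities. Take $r=cN^{1/m}$ with $(1+6r/d)^m\le3N/4$. If $\limsup_t\norm{\bar x(t)}\ge r$ along $X^0$, the error is at least $r$. Otherwise $\norm{\bar x}\le r$ and $\norm{v_i-\dot{\bar x}}\le w$ for all $i$ and all large $t$. For large $\tau$, every visitor of $K(r,\tau)$ is then within $3r$ of $\bar x(\tau)$ at time $\tau$. There are at most $3N/4$ such agents, so Lemma \ref{lem:hide} gives an error of at least $cN^{1/m}$. The rigid algorithm \eqref{eq:update}, \eqref{eq:plain} aligns the velocities and attains this order.
\end{proof}

\section{Example and Discussion}\label{sec:disc}

The bias that \eqref{eq:est} removes occurs even for identical, time-invariant costs. Let
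\[
f_i(x)=\frac\sigma2\norm x^2+\frac{L-\mu}2\int_0^{x^{(1)}}\big(\sqrt{d^2+u^2}-d\big)\,{\rm d}u .
\]
This profile belongs to $\mathcal F$, and $x^*=0$. The analysis in \cite{source} aims at the condition $\sum_i\nabla f_i(x_i)=0$. For these costs that condition implies
\[
|\bar x^{(1)}|\ge\frac{L-\mu}{L+\mu}\Big(\frac1N\sum_i|x_i^{(1)}|-d\Big).
\]
For any translate of $hS$ and large $N$, the right side is at least $cN^{1/m}$. The center thus misses the optimum by a fixed fraction of the swarm radius. With random swaps, the same formation has error at most $C\Lambda_N$.

The results concern costs that are sensed. An agent that has a formula for its cost can evaluate it at a remote point, and the lower bounds do not apply. The same is true if the costs are known to be quadratic and their Hessians are measured. The randomized guarantee requires that the costs do not react to the random draws.

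All bounds describe the ultimate error. We have not optimized the transient, which includes deployment and mixing, or the dependence of the constants on $\kappa$ and $V/w$. Message delays are not modeled. For randomized double integrators without a speed limit, we have proved only the upper bound $C\Lambda_N$, which follows from Theorem \ref{thm:double}.

\section{Conclusions}

The optimal order of the tracking error was determined for collision-avoiding swarms that sense general smooth, strongly convex, time-varying costs at their own positions. Under a speed limit, every deterministic controller has a worst-case error at least of the order of the packed swarm's radius. Random swaps between neighbors reduce the error to order $\sqrt{\log N}$ in the plane and to a constant in higher dimensions, and no controller achieves a smaller order. These statements hold for single and double integrators. When only the acceleration is limited, the optimal deterministic order is $N^{1/(m+1)}$, and attaining it requires giving up velocity alignment.

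\begin{thebibliography}{99}
\bibitem{saber} R. Olfati-Saber, ``Flocking for multi-agent dynamic systems: Algorithms and theory,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 3, 2006.
\bibitem{caoren} Y. Cao and W. Ren, ``Distributed coordinated tracking with reduced interaction via a variable structure approach,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 1, 2012.
\bibitem{source} S. Rahili, W. Ren, and S. Ghapani, ``Distributed convex optimization of time-varying cost functions with swarm tracking behavior for continuous-time dynamics,'' arXiv:1507.04773, 2015.
\bibitem{rahiliren} S. Rahili and W. Ren, ``Distributed continuous-time convex optimization with time-varying cost functions,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017; arXiv:1507.04878.
\bibitem{sunren} S. Sun and W. Ren, ``Distributed continuous-time optimization with time-varying objective functions and inequality constraints,'' arXiv:2009.02378, 2020.
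\bibitem{esteki} A.-S. Esteki and S. S. Kia, ``Distributed unconstrained optimization with time-varying cost functions,'' arXiv:2212.09472, 2022.
\bibitem{jiang} L. Jiang, Z.-G. Wu, and L. Wang, ``Distributed adaptive time-varying optimization with global asymptotic convergence,'' arXiv:2407.20897, 2024.
\bibitem{wu} C. Wu, H. Fang, X. Zeng, Q. Yang, Y. Wei, and J. Chen, ``Distributed continuous-time algorithm for time-varying optimization with affine formation constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 4, 2023.
\bibitem{liu} T. Liu, Z. Qin, Y. Hong, and Z.-P. Jiang, ``Distributed optimization of nonlinear multiagent systems: A small-gain approach,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 2, 2022.
\bibitem{barooah} P. Barooah and J. P. Hespanha, ``Error scaling laws for linear optimal estimation from relative measurements,'' arXiv:0904.2863, 2009.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 9, 2012.
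\bibitem{lyons} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{spall} J. C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 3, 1992.
\bibitem{flaxman} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{yao} A. C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. FOCS}, 1977.
\bibitem{passos} Y. T. dos Passos, X. Duquesne, and L. S. Marcolino, ``On the throughput of the common target area for robotic swarm strategies---extended version,'' arXiv:2201.09335, 2022.
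\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\end{thebibliography}

\end{document}
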